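\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Eh}{\hat{\mathcal E}}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Dc}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}

\title{THE SIZE OF REDUCED-ORDER MODELS\\ THAT ARE THEMSELVES RCL NETWORKS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projection onto Krylov subspaces reduces an RCL network with $m$ ports to a passive second-order model with $O(m\log(1/\eps))$ states and error $\eps$, but this model is in general not a network. This paper studies the worst-case size of a model that must again consist of positive resistors, capacitors, and uncoupled inductors. The ports of both networks have a common ground. The error is normwise relative and is measured on a fixed compact subset of the open right half-plane that contains a line segment. It is proved that for $m\ge95$ and $\eps\le m^{-C}$, the number of nodes required is $\exp(\Theta(m\log^2(1/\eps)))$. The same holds for RC models of RC networks, where the error may also be measured on a band of the imaginary axis. For every $m\ge2$ and small $\eps$, at least a fixed power of $1/\eps$ is required.
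\end{abstract}

\noindent{\small\emph{AMS subject classification:} 94C05, 93B11, 65F30, 41A25.}

\section{Introduction.}

The wiring of an integrated circuit is modeled by very large networks of resistors, capacitors, and inductors (RCL networks), and Krylov-subspace methods are a standard tool for reducing them. The nodal equations of such a network are a system of first-order integro-differential-algebraic equations. Freund~\cite{Fre05} showed that the block-Krylov subspaces of these systems consist of copies of a single subspace of the space of node voltages. Projection methods preserve passivity~\cite{KerY96,OdaCP98}, and also reciprocity and the second-order form~\cite{Fre04a,Fre04b}; see~\cite{Xu26} for recent developments.

One structure is lost by projection. The matrices of a network are graph Laplacians, and the projected matrices are only positive semidefinite. Thus the reduced model is in general not an RCL network~\cite{Fre15}, and its synthesis uses negative elements, transformers, or controlled sources. There are elimination methods designed to return a small network~\cite{EliM96,She99}, but they do not have the convergence guarantees of Krylov-subspace methods. It is natural to ask whether some method can have both properties.

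In two cases the answer is yes. For resistors alone, Kron reduction removes all inner nodes exactly~\cite{DorB13}; see~\cite{LiS18} for related compression results for one Laplacian. For one port, Foster's synthesis~\cite{Fos24} turns a lossless model into a network of comparable size. On the negative side, sign constraints can make an \emph{exact} realization much larger than the degree of the transfer function. This is classical for grounded networks~\cite{FiaG52} and for positive systems~\cite{BenF04}. For \emph{nonlinear} resistors, Chen~\cite{Che26} recently proved that accuracy $\eps$ can require about $\eps^{-1/3}$ edges. For linear RC or RCL networks of arbitrary topology, we know of neither an explicit upper bound in terms of $m$ and $\eps$ alone nor a superpolynomial lower bound.

This paper supplies both, for networks with $m$ ports and a common ground, with the error defined in Section~\ref{sec-net}. Every such network has a model of accuracy $\eps$ that is a network with
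\[
\exp\bigl(O(m\log(1/\eps)\log(m/\eps))\bigr)
\]
nodes. Our main result is that for $m\ge95$ and $\eps\le m^{-C}$, this is optimal up to the constant in the exponent. Hence no method, based on Krylov subspaces or not, always produces a network of size polynomial in $m$ and $1/\eps$. We also show that exponential convergence already fails for two ports.

Section~\ref{sec-net} reviews networks and their reduction by projection. Section~\ref{sec-main} states the results. Section~\ref{sec-proofs} proves the upper bound and the two-port result. Section~\ref{sec-hard} constructs the networks used for the main lower bound, and Section~\ref{sec-lower} proves that bound. Section~\ref{sec-conc} contains concluding remarks. Two routine lemmas are proved in the appendices.

We use the following notation. The Euclidean norm of a vector is $|\cdot|$, the spectral norm of a matrix is $\|\cdot\|$, the unit vectors are $e_v$, and $\delta_{uv}$ is the Kronecker symbol. Vectors indexed by nodes are also regarded as functions. For an oriented edge, $\Delta G$ and $\overline G$ are the difference and the mean of the values of $G$ at its ends, so that $\Delta(FG)=\overline F\Delta G+\overline G\Delta F$. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on the sets on which errors are measured.

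\section{RCL networks and reduced-order models.}\label{sec-net}

\subsection{Networks.}

An \emph{$m$-port RCL network} is a finite connected graph with $m+1$ distinct \emph{terminals} $0,1,\ldots,m$. Terminal $0$ is the ground, and nodes that are not terminals are \emph{inner nodes}. Each edge $e$ is a capacitor, a resistor, or an inductor, with capacitance, conductance, or inverse inductance $a_e>0$. Let $P_1$, $P_0$, $P_{-1}$ be the weighted Laplacians of the three edge sets, and put
\[
Q(s):=sP_1+P_0+\frac1sP_{-1}.
\]
Let $Q_\circ(s)$ be $Q(s)$ without row and column $0$. The transfer function is
\begin{equation}\label{H}
H(s):=B^TQ_\circ(s)^{-1}B,\qquad B:=[\,e_1\ \cdots\ e_m\,].
\end{equation}

We treat two cases. In the \emph{RCL case}, all networks are allowed, and $\Dc$ is the open right half-plane. In the \emph{RC case}, no network has inductors, and $\Dc:=\C\setminus(-\infty,0]$. We fix a compact set $\Omega\subset\Dc$ that contains a line segment of positive length. A system with transfer function $\tilde H$ is an \emph{$\eps$-model} of the network if
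\begin{equation}\label{err}
\|H(s)-\tilde H(s)\|\le\eps\,\|H(1)\|\quad\mbox{for all } s\in\Omega .
\end{equation}

\subsection{Projection onto Krylov subspaces.}

The following lemma is proved in Appendix~A.

\begin{lemma}\label{lem-an}
Let $H$ and $\tilde H$ be of the form \eqref{H}, with any real matrices $B$ and any real symmetric positive semidefinite coefficients such that $Q_\circ(1)$ is nonsingular. In the RC case, assume that $P_{-1}=0$ for both.

{\rm(a)} If \eqref{err} holds with $\eps\le1$, then on any fixed compact subset of $\Dc$,
\[
\|H-\tilde H\|+\|H'-\tilde H'\|\le C\eps^c\,\|H(1)\| .
\]

{\rm(b)} If $\|H(s_k)-\tilde H(s_k)\|\le8^{-q}\|H(1)\|$ at the points $s_k:=1+(k-1)/(8q)$, $k=1,\ldots,q$, then \eqref{err} holds with $\eps=Ce^{-cq}$.
\end{lemma}

With the points of part (b), set
\begin{equation}\label{W}
W:=[\,Q_\circ(s_1)^{-1}B\ \ \cdots\ \ Q_\circ(s_q)^{-1}B\,].
\end{equation}
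The range of $W$ is the multipoint version of the subspace studied in~\cite{Fre05}. Projection onto it gives a passive second-order model that interpolates $H$ at all $s_k$. So Lemma~\ref{lem-an} contains the familiar fact that $O(m\log(1/\eps))$ states suffice for an $\eps$-model.

\subsection{Models that are networks.}

Let $n(m,\eps)$ be the least $n$ such that every $m$-port network has an $\eps$-model that is an $m$-port network with at most $n$ nodes. The graph of the model is arbitrary. We write $n_*(m,\eps)$ for this number in the RC case with $\Omega=[1,4]$.

These numbers are nondecreasing in $m$. Indeed, one can attach a further terminal to the ground by a resistance $\|H(1)\|$, and then regard that terminal as an inner node of the model.

\begin{lemma}\label{lem-red}
In both cases there are $c,\eps_0>0$ such that, for all $m$ and $\eps\le\eps_0$,
\[
n(m,\eps^c)\le n_*(m,\eps)\qquad\mbox{and}\qquad
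n_*(m,\eps^c)\le\lceil\log(1/\eps)\rceil\,n(m,\eps)^2 .
\]
\end{lemma}

The proof is in Appendix~B. By this lemma, it suffices to prove the bounds on $n(m,\eps)$ stated below for $n_*(m,\eps)$.

\section{Main results.}\label{sec-main}

The bounds on $n(m,\eps)$ in this section hold in the RCL case and in the RC case. The constants depend only on $\Omega$.

\subsection{Many ports.}

\begin{theorem}\label{thm-up}
For all $m\ge1$ and $0<\eps\le1/2$,
\[
\log n(m,\eps)\le C\,m\,\log(1/\eps)\,\log(m/\eps).
\]
\end{theorem}

\begin{theorem}\label{thm-low}
There are $c,C_0>0$ such that, for all $m\ge95$ and $0<\eps\le m^{-C_0}$,
\[
\log n(m,\eps)\ge c\,m\,\log^2(1/\eps).
\]
\end{theorem}

The two theorems have a geometric meaning. The rows of $W$ place the nodes of the network in $\R^d$, where $d=mq$ is of order $m\log(1/\eps)$. A projected model needs one state for each coordinate of this space. In the range of Theorem~\ref{thm-low}, a network needs $(1/\eps)^{\Theta(d)}$ nodes in the worst case, which is the size of a grid in this space. After parallel elements are merged, a network with $n$ nodes has between $n-1$ and $3n^2/2$ elements. So both theorems also hold for the number of elements.

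\subsection{Two ports.}

\begin{theorem}\label{thm-two}
Consider a two-port RC network with $n$ nodes and $H_{12}(1)>0$. Then, at $s=1$,
\begin{equation}\label{tanh}
-\frac{H_{12}'}{H_{12}}\le1+n\tanh\frac{\Lambda}{2n},\qquad\mbox{where}\quad
\Lambda:=\frac12\log\frac{H_{11}H_{22}}{H_{12}^2}.
\end{equation}
Moreover, $n(m,\eps)\ge\eps^{-c}$ for all $m\ge2$ and all sufficiently small $\eps$.
\end{theorem}

A uniform RC line with capacitive loads attains the limit of \eqref{tanh} for $n\to\infty$. It follows that no RC network with $n$ nodes matches the first two moments of this line at $s=1$ to better than $c/n^2$. This resembles the order barrier for monotone difference schemes~\cite{God59}.

\section{Proofs of Theorems~\ref{thm-up} and~\ref{thm-two}.}\label{sec-proofs}

\subsection{Proof of Theorem~\ref{thm-up}.}

Take an RC network, scaled so that $\|H(1)\|=1$. Let $w_u\in\R^d$, $d=mq$, be the row of \eqref{W} for node $u$, and let $w_0:=0$. The coordinates are indexed by pairs $(k,i)$. By the maximum principle, $0\le w_u(k,i)\le H_{ii}(s_k)\le1$.

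For an edge $e$ from $u$ to $v$, put $d_e:=w_v-w_u$. Let $a_e(s)$ be $a_e$ for a resistor and $sa_e$ for a capacitor. Kirchhoff's current law gives, for every $\Phi:\R^d\to\R$,
\begin{equation}\label{KCL}
\sum_e a_e(s_k)\,d_e(k,i)\,\bigl(\Phi(w_u+d_e)-\Phi(w_u)\bigr)=\Phi(w_i)-\Phi(w_0).
\end{equation}
Taking coordinate functions for $\Phi$, we get $\sum_ea_e|d_e|^2\le d$.

We now stretch the short edges and spread all edges over a grid. Let $1/\kappa\ge2$ be an integer, and put $\sigma:=\kappa^2$, $\theta:=\kappa^5$, $h:=\kappa^8$. Let $\beta$ be the centered cubic B-spline, and put $\rho(x):=\prod_{j=1}^d(h/\sigma)\beta(x_j/\sigma)$. Since $\sigma/h$ is an integer, $\sum_{z\in h\mathbb Z^d}\rho(z-x)=1$ for all $x$.

The nodes of the new network are the points $z\in h\mathbb Z^d\cap[-4,4]^d$ and terminals $0^*,\ldots,m^*$. It has three kinds of elements.
\begin{itemize}
\item For each old edge $e$ from $u$ to $v$ with $d_e\ne0$, let $\lambda_e:=\max(1,\theta/|d_e|)$. Round the coordinates of $\lambda_ed_e$ toward zero to get $\ell_e\in h\mathbb Z^d$. Join each $z$ to $z+\ell_e$ by an element of the same type as $e$, with value $a_e\lambda_e^{-2}\rho(z-w_u)$.
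\item Join each terminal $t^*$ to each $z$ by a conductance $\rho(z-w_t)/\kappa$.
\item Add resistors of total conductance at most $\kappa$ to make the graph connected.
\end{itemize}
Loops and elements of value zero are omitted. Let $\tilde Q$ and $\tilde H$ belong to this network.

Fix $(k,i)$. Define $X(z):=z(k,i)$ and $X(t^*):=w_t(k,i)+\kappa(\delta_{ti}-\delta_{t0})$. We claim that every function $\phi$ on the new nodes satisfies
\begin{equation}\label{res}
X^T\tilde Q(s_k)\phi=\phi(i^*)-\phi(0^*)+O^*(\kappa\max|\phi|),
\end{equation}
where $O^*$ hides a factor $Cd^C$.

We may assume $\max|\phi|=1$. The function $\Phi(x):=\sum_z\rho(z-x)\phi(z)$ has first derivatives $O^*(1/\sigma)$ and second derivatives $O^*(1/\sigma^2)$. The copies of $e$ contribute
\[
a_e(s_k)\,\lambda_e^{-2}\,\ell_e(k,i)\,\bigl(\Phi(w_u+\ell_e)-\Phi(w_u)\bigr)
\]
to the left side of \eqref{res}. Since $\lambda_e|d_e|\ge\theta$, replacing $\ell_e$ by $\lambda_ed_e$ changes this by $O^*(a_e|d_e|^2h/(\sigma\theta))$. If $\lambda_e=1$, the result is the term of $e$ in \eqref{KCL}. Otherwise $\lambda_e|d_e|=\theta$, and by Taylor's formula the result differs from that term by $O^*(a_e|d_e|^2\theta/\sigma^2)$. So the elements of the first kind contribute $\Phi(w_i)-\Phi(w_0)+O^*(\kappa)$.

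The resistors of the second kind at $t^*$ contribute
\[
(\delta_{ti}-\delta_{t0})\bigl(\phi(t^*)-\Phi(w_t)\bigr)+O^*(\sigma/\kappa),
\]
and those of the third kind contribute $O^*(\kappa)$. Adding these terms proves \eqref{res}.

Now let $\phi$ be the potential at $s_k$ caused by a unit current into $l^*$, with $\phi(0^*)=0$. Then $\max|\phi|=\tilde H_{ll}(s_k)$, and \eqref{res} becomes
\[
H_{li}(s_k)+\kappa(1+\delta_{li})=\tilde H_{il}(s_k)+O^*\bigl(\kappa\tilde H_{ll}(s_k)\bigr).
\]
Choose $1/\kappa=\lceil Cd^C8^q\rceil$ with $C$ large. The case $i=l$ gives $\tilde H_{ll}(s_k)\le2$, and then $\|H(s_k)-\tilde H(s_k)\|\le8^{-q}$. By Lemma~\ref{lem-an}(b), the choice $q=\lceil C\log(1/\eps)\rceil$ yields an $\eps$-model. It has at most $(9/h)^d+m+1$ nodes, and the logarithm of this number is $O(mq(q+\log m))$. This proves Theorem~\ref{thm-up}.

\subsection{Proof of Theorem~\ref{thm-two}.}

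Let $x$ and $y$ be the potentials at $s=1$ caused by unit currents into terminals 1 and 2. Both are positive on one component of the graph without the ground, and both vanish elsewhere. We have $H_{12}+H_{12}'=x^TP_0y$. Only edges inside that component can have $\Delta x\,\Delta y<0$.

For an edge $e$ from $u$ to $v$, define the Wronskian flow $J_e:=a_e(x_uy_v-x_vy_u)$. It vanishes on edges at the ground. Its net outflow at $u$ is $y_u(Q(1)x)_u-x_u(Q(1)y)_u$, so it is a flow of value $H_{12}$ from 1 to 2. Orient the edges of the component so that $J_e\ge0$. Write $x_u/x_v=e^{2\alpha}$, $y_u/y_v=e^{2\beta}$, $t_e:=\alpha-\beta\ge0$, and $g:=(x_ux_vy_uy_v)^{1/2}$. Then $J_e=2a_eg\sinh t_e$, and
\[
-a_e\Delta x\,\Delta y=2a_eg\bigl(\cosh t_e-\cosh(\alpha+\beta)\bigr)\le J_e\tanh(t_e/2).
\]
The ratio $x/y$ decreases along the flow. Hence the flow is a sum of flows along paths from 1 to 2, with total value $H_{12}$. Each path has at most $n$ edges, and $\sum t_e=\Lambda$ along it. Concavity of $\tanh$ gives $-x^TP_0y\le H_{12}\,n\tanh(\Lambda/2n)$, which is \eqref{tanh}.

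Consider a uniform line with total resistance 1, total capacitance 1 to ground, and a unit capacitor at each end. At $s=1$, its potentials are $x(t)=e^{-t}/2$ and $y(t)=e^{t-1}/2$ for $0\le t\le1$. Thus
\[
H_{11}=H_{22}=\frac12,\qquad H_{12}=\frac1{2e},\qquad H_{12}'=-\frac3{4e},\qquad\Lambda=1 .
\]
These data violate \eqref{tanh} by $\frac12-n\tanh\frac1{2n}\ge c/n^2$. Near them, both sides of \eqref{tanh} are Lipschitz functions of the data, uniformly in $n$. So the pair $(H(1),H'(1))$ of any RC network with $n$ nodes has distance at least $c/n^2$ from that of the line. The line is a limit of finite ladders. Applying Lemma~\ref{lem-an}(a) to an $\eps$-model of a sufficiently fine ladder, we get $n_*(2,\eps)^{-2}\le C\eps^c$. Monotonicity in $m$ completes the proof.

\section{Networks that resist reduction.}\label{sec-hard}

The networks of this section consist of many copies of a graph with 12 vertices. Moving around one cycle of this graph shifts a register, and moving around two others changes the entry at position $0$. We will show that the transfer function forces every model to contain an approximate register of the same kind. The underlying group is of lamplighter type. That such groups have very large almost invariant sets is well known~\cite{Ers03}; the work here is to extract such a set from the terminal behavior alone.

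\subsection{The construction.}

Let $p\ge1$, $N\ge3$, and $M\ge2$. Put $r:=2p$ and identify $\C^p$ with $\R^r$. Let $\Xi$ be the set of sequences $\omega=(\omega_j)$, with $j$ taken modulo $M$, where each $\omega_j\in\C^p$ has $N$-th roots of unity as entries. Put $\xi(\omega):=\omega_0\in[-1,1]^r$. Under the uniform distribution on $\Xi$, the vector $\xi$ has mean zero and covariance $\frac12I$.

There are 12 \emph{sites} $A=(\ell,\sigma)$, with \emph{level} $\ell\in\{0,\ldots,5\}$ and $\sigma\in\{0,1\}$. They are joined by 15 oriented \emph{links}. These are the 12 \emph{rails} $(\ell,\sigma)\to(\ell+1\bmod6,\sigma)$ and the three \emph{rungs} $(\ell,0)\to(\ell,1)$, $\ell=1,2,3$.

Each link $\alpha$ carries a permutation $T_\alpha$ of $\Xi$. On the rails from level 5 to level 0, it is the shift $(T_\alpha\omega)_j=\omega_{j-1}$. On every other link, it replaces $\omega_0$ by $R_\alpha\omega_0$ and fixes the other $\omega_j$. Here $R_\alpha=I$, with two exceptions. On the rung of level 2, $R_\alpha=R_2$ multiplies the first complex entry by $e^{2\pi\mathrm i/N}$. On the rung of level 3, $R_\alpha=R_3$ permutes the $p$ complex entries cyclically.

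The inner nodes of the network are the pairs $(A,\omega)$. For each link $\alpha:A\to B$ and each $\omega$, a conductance $1/|\Xi|$ joins $(A,\omega)$ to $(B,T_\alpha\omega)$.

Each site $A$ also has $2r$ \emph{legs} $\lambda=(A,i,\pm)$, $i=1,\ldots,r$. Let $w_\lambda$ be the function on the inner nodes that equals
\[
w_\lambda(A,\omega):=\frac{2\pm\xi_i(\omega)}{4r}
\]
over $A$ and vanishes over the other sites. Over $A$, these functions have sum 1, and each has mean $\gamma:=1/(2r)$. Each leg has two terminals, $b_\lambda$ and $g_\lambda$. Every node $(A,\omega)$ is joined to $b_\lambda$ by a resistor and to $g_\lambda$ by a capacitor, both of value $w_\lambda(A,\omega)/|\Xi|$. One terminal is chosen as the ground. This defines an RC network with $m=96p-1$ ports.

Let $Y(s)$ be the Schur complement of $Q(s)$ on the terminals. Deleting its row and column $0$ gives $H(s)^{-1}$. We have
\begin{equation}\label{cond}
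\|Y(s)\|\le1\quad\mbox{for } 1\le s\le4,\qquad\mbox{and}\qquad\|H(1)\|\le Cm^2 .
\end{equation}
The first bound holds because the terminal block of $Q(s)$ is diagonal with entries at most $4\gamma$. For the second, average over $\omega$ and use $w_\lambda\ge1/(4r)$. Then $x^TQ(1)x$ dominates the energy of the averages in the graph of sites, with unit links and with terminals attached by conductances $1/(4r)$. Hence $H_{ii}(1)\le8r+12$.

\subsection{Admissible functions.}

From now on, $\eps\le m^{-C_0}$ with $C_0$ large, and $M\ge\log(1/\eps)$. A quantity is \emph{moderate} if its modulus is at most $Cm^C$, and \emph{negligible} if its modulus is at most $Cm^C\eps^c$. Here $C$ and $c$ are absolute. In particular, they do not depend on $N$, $M$, $C_0$, or the model considered below. We write $a\approx a'$ if $a-a'$ is negligible, and $a\lessapprox a'$ if $a\le a'$ up to a negligible term.

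A \emph{solution at $s$} is a function $x$ such that $Q(s)x$ vanishes at all inner nodes. A function is \emph{admissible} if it is a sum of a moderate number of solutions at points of $[2,3]$, each with moderate terminal values.

The letters $u$ and $v$ now range over sites and terminals, and $1_v$ is the indicator function of $v$. The function $1_{g_\lambda}-s1_{b_\lambda}$ is a solution at $s$. Taking $s=2$ and $s=3$ shows that $1_{g_\lambda}$ and $1_{b_\lambda}$ are admissible.

Next, suppose that $f$ vanishes at the terminals and that, for some $s\in[2,3]$, we have $|\Xi|Q(s)f=\sum\beta_\lambda w_\lambda$ at the inner nodes, with moderate $\beta_\lambda$. Then $f+\sum\beta_\lambda1_{b_\lambda}$ is a solution, so $f$ is admissible. Over each site, the $w_\lambda$ span $1,\xi_1,\ldots,\xi_r$. Therefore this criterion applies to every $1_A$, and to $\xi_i1_A$ when $A$ has level 1, 2, 3, or 4. Linear combinations of the $1_v$ and of these $\xi_i1_A$, with moderate coefficients, are called \emph{local}.

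We need one more family. For $s\in[2,3]$, define $z=z(s)\in(0,\frac14)$ by $z+1/z=s+3$. Let $\psi_s$ be the $\R^r$-valued function that vanishes at the terminals and, over a site $A$ of level $\ell$, equals
\[
\psi_s(A,\omega):=\sum_{j:\ 0\le6j+\ell-4\le6M-4}z^{6j+\ell-4}\,\omega_j .
\]
On levels 1, 2, 3 it does not involve $\omega_0$. So it has equal values at the two ends of each resistor over a rung. For a resistor from $x$ to $y$ over a rail,
\begin{equation}\label{wave}
\psi_s(y)-z\psi_s(x)=
\begin{cases}
\xi&\mbox{from level 3 to level 4},\\
-z^{6M-3}\xi&\mbox{from level 0 to level 1},\\
0&\mbox{otherwise}.
\end{cases}
\end{equation}
Let $x^-$ and $x^+$ be the predecessor and the successor of an inner node $x$ along the rails. Then
\[
|\Xi|\,(Q(s)\psi_s)(x)=z^{-1}\bigl(\psi_s(x)-z\psi_s(x^-)\bigr)-\bigl(\psi_s(x^+)-z\psi_s(x)\bigr).
\]
By \eqref{wave}, this is a bounded multiple of $\xi$ over each site, so the components $\psi_{s,i}$ are admissible. Multiplying by $\psi_{s,i}(x)$ and summing, we get the first of the relations
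\begin{equation}\label{gram}
\psi_{s,i}^TQ(s)\psi_{s,i}=\frac{1+z^{12M-6}}z\approx\frac1z,\qquad
(\xi_i1_B-z\,\xi_i1_A)^TP_1\psi_{s,i}=\frac12 .
\end{equation}
The second holds for the rails $A\to B$ from level 3 to level 4, again by \eqref{wave}.

\subsection{Transfer to a model.}

Fix any RC network with $n$ nodes that is an $\eps$-model of the above network on $[1,4]$. Let $\tilde P_0$ and $\tilde P_1$ be its Laplacians. For functions on its nodes and $\tau=0,1$, put
\[
\Ec_\tau(F,G):=F^T\tilde P_\tau G,\qquad\Ec_\tau(G):=\Ec_\tau(G,G).
\]
Such a function $G$ is \emph{moderate} if $\max|G|$, $\Ec_0(G)$, and $\Ec_1(G)$ are moderate. Products of moderate functions are moderate. If $\varphi$ is nondecreasing and 1-Lipschitz, then, edge by edge,
\begin{equation}\label{markov}
\Ec_\tau(\varphi(G))\le\Ec_\tau(G,\varphi(G)).
\end{equation}

Write an admissible $f$ as a sum of solutions. Replace each of them by the solution of the model at the same point with the same terminal values. The new sum $\tilde f$ is called a \emph{twin} of $f$.

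\begin{lemma}\label{lem-twin}
Let $f$ and $f'$ be admissible, with twins $\tilde f$ and $\tilde f'$.

{\rm(a)} The twin $\tilde f$ is moderate and equals $f$ at the terminals. Moreover, $\Ec_\tau(\tilde f,\tilde f')\approx f^TP_\tau f'$ for $\tau=0,1$.

{\rm(b)} If $J:=P_0f+P_1f'$ vanishes at all inner nodes, then for every moderate $G$,
\[
\Ec_0(\tilde f,G)+\Ec_1(\tilde f',G)\approx\sum_{t\ \mathrm{terminal}}J(t)G(t).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem-an}(a) and \eqref{cond}, the matrix $Y-\tilde Y$ and its derivative are negligible on $[1,4]$. Let $x,x'$ be solutions at $s,s'\in[1,4]$ with terminal values $a,a'$. Then $x^TQ(s)x'=a^TY(s)a'$ and $x^TQ(s')x'=a^TY(s')a'$. Hence
\[
x^TP_1x'=a^T\,\frac{Y(s)-Y(s')}{s-s'}\,a',\qquad x^TP_0x'=a^TY(s)a'-s\,x^TP_1x',
\]
with a derivative if $s=s'$. The same formulas hold in the model. With the maximum principle, this proves (a), even when all points of $[1,4]$ are allowed. In particular, two twins of the same function differ by a function of negligible energies.

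For (b), write $f-f'=\sum x_k$ with solutions $x_k$ at points $s_k\in[2,3]$. Put $y_k:=x_k/(1-s_k)$ and $y:=f-\sum y_k$. Then
\[
f=y+\sum y_k,\qquad f'=y+\sum s_ky_k,\qquad J=Q(1)y+\sum Q(s_k)y_k .
\]
So $y$ is a solution at 1. The twins formed from these representations satisfy (b) exactly, except that the terminal currents are computed from $\tilde Y$ instead of $Y$. This change is negligible, and so is the change of twins.
\end{proof}

We fix twins $h_v$ of $1_v$, $f_{A,i}$ of $\xi_i1_A$ (levels 1 to 4), and $F_{s,i}$ of $\psi_{s,i}$. We write $f_A$ and $F_s$ for the corresponding $\R^r$-valued functions. For each leg and each site, define
\begin{equation}\label{mu}
\begin{gathered}
\mu_\lambda(G):=\gamma G(g_\lambda)-\Ec_1(h_{g_\lambda},G),\\
\mu_A:=\sum_{\lambda\ \mathrm{at}\ A}\mu_\lambda,\qquad
\nu_{A,i}:=2r\bigl(\mu_{(A,i,+)}-\mu_{(A,i,-)}\bigr).
\end{gathered}
\end{equation}
In the original network, these would be the means of $w_\lambda G$, $G$, and $\xi_iG$ over $A$.

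If $f$ is local, then $|\Xi|P_\tau f=\sum\beta_\lambda w_\lambda$ at the inner nodes, with moderate $\beta_\lambda$. So $P_\tau f+P_1\sum\beta_\lambda1_{g_\lambda}$ vanishes there, and Lemma~\ref{lem-twin}(b) gives
\begin{equation}\label{rule}
\Ec_\tau(\tilde f,G)\approx\sum_\lambda\beta_\lambda\mu_\lambda(G)+\sum_{t\ \mathrm{terminal}}(P_\tau f)(t)\,G(t)
\end{equation}
for moderate $G$. We record the following instances, in which $B\sim A$ means that a link joins $A$ and $B$:
\begin{equation}\label{eqs}
\begin{aligned}
\Ec_0(h_{b_\lambda},G)&\approx\gamma G(b_\lambda)-\mu_\lambda(G),\qquad
\Ec_0(h_{g_\lambda},G)\approx0\approx\Ec_1(h_{b_\lambda},G),\\
\Ec_1(h_A,G)&\approx\mu_A(G)-\gamma\sum_{\lambda\ \mathrm{at}\ A}G(g_\lambda),\\
\Ec_0(h_A,G)&\approx\mu_A(G)-\gamma\sum_{\lambda\ \mathrm{at}\ A}G(b_\lambda)+\sum_{B\sim A}\bigl(\mu_A(G)-\mu_B(G)\bigr).
\end{aligned}
\end{equation}
The choices $f=0$ and $f=\xi_i1_A$ give
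\begin{align}
\mu_{(A,i,+)}(G)+\mu_{(A,i,-)}(G)&\approx\mu_A(G)/r,\label{pair}\\
\Ec_1(f_{A,i},G)&\approx\nu_{A,i}(G)\quad\mbox{if $G$ vanishes at the terminals}.\label{nu}
\end{align}

\section{Proof of Theorem~\ref{thm-low}.}\label{sec-lower}

The relations of Lemma~\ref{lem-twin} concern only linear combinations of solutions. We now test them with nonlinear functions of the twins. This is where the positivity of the elements of the model is decisive.

\subsection{Localization.}

By the first relation in \eqref{eqs}, for moderate $G$,
\begin{equation}\label{star}
\Ec_0(G)\approx0\ \mbox{ and }\ G(b_\lambda)=0\quad\mbox{imply}\quad\mu_\lambda(G)\approx0 .
\end{equation}
Apply this to $G=\min(h_{g_\lambda},0)$, which vanishes at all terminals. By \eqref{markov} and \eqref{mu}, $\Ec_1(G)\le-\mu_\lambda(G)\approx0$. So replacing $h_{g_\lambda}$ by its positive part, also in \eqref{mu}, preserves all relations above. From now on, $h_{g_\lambda}\ge0$.

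\begin{lemma}\label{lem-loc}
If $\lambda$ is a leg at $A$, then $\mu_\lambda\bigl((h_v-\delta_{vA})G\bigr)\approx0$ for every site or terminal $v$ and every moderate $G$.
\end{lemma}

\begin{proof}
All sums over $e$ in this proof run over the capacitors of the model. Put $V:=h_{g_\lambda}$, and let $U:=h_{g_{\lambda'}}$ for a leg $\lambda'\ne\lambda$. By the product rule and \eqref{star},
\[
\sum_e a_e\overline U(\Delta V)^2=\Ec_1(V,UV)-\tfrac12\Ec_1(U,V^2)=-\mu_\lambda(UV)+\tfrac12\mu_{\lambda'}(V^2)\approx0 .
\]
Let $0<\eta<\frac12$. Since $U\ge0$, the edges with $\overline U\ge\eta$ contribute at most $1/\eta$ times a negligible amount to $\Ec_1(V)$. On the other edges, both values of $U$ lie in $[0,2\eta]$. By \eqref{star}, these edges contribute at most $\Ec_1(U,\min(U,2\eta))\approx2\eta\gamma$ to $\Ec_1(U)$. Take for $\eta$ a small power of $\eps$. The Cauchy--Schwarz inequality then gives $\sum_e a_e|\Delta U\Delta V|\approx0$, and therefore
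\[
\mu_\lambda(UG)=-\sum_e a_e\,\Delta V\,(\overline U\Delta G+\overline G\Delta U)\approx0 .
\]
By \eqref{pair} and $r\ge2$, the functional $\mu_\lambda$ is, up to a negligible error, a signed sum of the functionals of three other legs. So $\mu_\lambda(VG)\approx0$ as well. This proves the lemma for all terminals $g_{\lambda'}$, including $g_\lambda$.

Now let $D$ be moderate, with $\Ec_1(D)\approx0$ and $D(g_\lambda)=0$. Then
\[
0\approx-\mu_\lambda(VD^2)=\Ec_1(V,VD^2)\approx\sum_e a_e\overline{D^2}(\Delta V)^2\ge\sum_e a_e(\overline D\,\Delta V)^2 .
\]
Hence $\mu_\lambda(DG)=-\sum_e a_e\Delta V(\overline D\Delta G+\overline G\Delta D)\approx0$. By Lemma~\ref{lem-twin}(a), this applies to $D=h_{b_{\lambda'}}$ for any leg $\lambda'$, and to $D=h_B-\delta_{BA}+\sum_{\lambda'\ \mathrm{at}\ B}h_{g_{\lambda'}}$ for any site $B$. This covers the remaining $v$.
\end{proof}

\subsection{Recovering the sites and links.}

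Put $\mathbf h:=(h_v)_v$ and $\eta:=\eps^{c'}$, and define the node sets
\[
K_v:=\{x:\ |\mathbf h(x)-e_v|\le\eta\},\qquad K:=\bigcup_vK_v .
\]
They are disjoint, and $t\in K_t$ for each terminal $t$. A moderate $G$ that vanishes on $K_A$ can be written as
\[
G=\sum_v(h_v-\delta_{vA})G_v,\qquad G_v:=\frac{(h_v-\delta_{vA})\,G}{\max(\eta^2,|\mathbf h-e_A|^2)} .
\]
The functions $\eta^2G_v$ are moderate. So if $c'$ is a small enough absolute constant, Lemma~\ref{lem-loc} gives
\begin{equation}\label{supp}
\mu_\lambda(G)\approx0\quad\mbox{if $\lambda$ is a leg at $A$, $G$ is moderate, and $G=0$ on $K_A$.}
\end{equation}

Let $\chi$ equal 0 on $(-\infty,\eta]$, equal 1 on $[1-\eta,\infty)$, and be affine in between. The moderate function $\chi_v:=\chi(h_v)$ equals $\delta_{uv}$ on $K_u$. The function $\varphi(t):=t-(1-2\eta)\chi(t)$ is nondecreasing and 1-Lipschitz. On $K_u$ we have $\varphi(h_v)=h_v-\delta_{uv}+2\eta\delta_{uv}$. So the terminal values of $\varphi(h_v)$ are negligible, and by \eqref{supp} and Lemma~\ref{lem-loc}, so is each $\mu_\lambda(\varphi(h_v))$. Now \eqref{markov} and \eqref{rule} give $\Ec_\tau(\varphi(h_v))\approx0$. Since $h_v-\chi_v=\varphi(h_v)-2\eta\chi_v$, we obtain
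\begin{equation}\label{chi}
\Ec_\tau(h_v-\chi_v)\approx0,\qquad\tau=0,1 .
\end{equation}

Next we eliminate the nodes outside $K$. Put $\theta:=\eps^{c''}$, and let $\Eh_\tau$ be the Schur complement of $\Ec_\tau+\theta\Ec_{1-\tau}$ on $K$. It is again a Laplacian form~\cite{DorB13}, with edge weights $\pi_\tau(x,y)\ge0$. We apply it to the restrictions of functions to $K$. For moderate $G$ and local $f$,
\begin{equation}\label{kron}
\Eh_\tau(G)\lessapprox\Ec_\tau(G),\qquad\Eh_\tau(\tilde f,G)\approx\Ec_\tau(\tilde f,G).
\end{equation}
The first relation is the minimum property of the Schur complement. For the second, let $G^*$ be the extension of $G|_K$ that minimizes $\Ec_\tau+\theta\Ec_{1-\tau}$. By minimality and the maximum principle, $\theta^{1/2}G^*$ is moderate. Hence
\[
\Eh_\tau(\tilde f,G)=\Ec_\tau(\tilde f,G^*)+\theta\,\Ec_{1-\tau}(\tilde f,G^*)\approx\Ec_\tau(\tilde f,G^*).
\]
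The function $G^*-G$ vanishes on $K$. By \eqref{rule} and \eqref{supp}, $\theta^{1/2}\Ec_\tau(\tilde f,G^*-G)$ is negligible, with constants independent of $c''$. A small enough absolute $c''$ gives \eqref{kron}.

For $u\ne v$ and moderate $G$, relations \eqref{chi} and \eqref{kron} yield
\[
\sum_{x\in K_u,\ y\in K_v}\pi_\tau(x,y)\,G(x)=-\Eh_\tau(\chi_v,\chi_uG)\approx-\Ec_\tau(h_v,\chi_uG).
\]
We evaluate the right side by \eqref{mu}, \eqref{eqs}, and \eqref{supp}. Write $t_\lambda$ for $b_\lambda$ if $\tau=0$, and for $g_\lambda$ if $\tau=1$. Up to a negligible error, the result is
\begin{equation}\label{marg}
\begin{cases}
\mu_A(G)&\mbox{if $\tau=0$, $u=A$, and $v$ is a site with $v\sim A$},\\
\mu_\lambda(G)&\mbox{if $u=A$ and $v=t_\lambda$, with $\lambda$ at $A$},\\
\gamma G(t_\lambda)&\mbox{if $u=t_\lambda$ and $v=A$, with $\lambda$ at $A$},\\
0&\mbox{otherwise}.
\end{cases}
\end{equation}

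This has three consequences. First, on moderate functions, each $\mu_\lambda$ agrees with a positive measure on $K_A$ up to a negligible error. Since $\mu_A(1)=1$, we may and do replace $\mu_A$ by a probability measure on $K_A$.

Second, for a link $\alpha:A\to B$, the weights $\pi_0$ on $K_A\times K_B$ have total mass $\approx1$. After normalization they define a random pair $(x,y)$, whose expectation we denote by $\E_\alpha$. For moderate $G$,
\begin{equation}\label{coup}
\E_\alpha G(x)\approx\mu_A(G),\qquad\E_\alpha G(y)\approx\mu_B(G).
\end{equation}

Third, let $\Ic_{\tau,v}$ be the positive semidefinite form of the edges of $\Eh_\tau$ inside $K_v$. If $F$ and $G$ are moderate and vanish at the terminals, then
\begin{equation}\label{exp}
\begin{aligned}
\Eh_1(F,G)&\approx\sum_A\mu_A(FG)+\sum_v\Ic_{1,v}(F,G),\\
\Eh_0(F,G)&\approx\sum_A\mu_A(FG)+\sum_\alpha\E_\alpha[\Delta F\,\Delta G]+\sum_v\Ic_{0,v}(F,G).
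\end{aligned}
\end{equation}
Here we used the third line of \eqref{marg} with $F^2$ and $G^2$. It shows that the values on $K_{t_\lambda}$ can be dropped from the edges between $K_A$ and $K_{t_\lambda}$.

\subsection{Rigidity.}

The forms $\Ic_{\tau,v}$ have no counterpart in the original network. The next two lemmas show that they do not help the model.

\begin{lemma}\label{lem-f}
For each link $\alpha:A\to B$ between sites of levels $1$ to $4$,
\[
\E_\alpha|f_B(y)-R_\alpha f_A(x)|^2\approx0 .
\]
For each site $A$ of these levels and each moderate $G$ that vanishes at the terminals,
\begin{equation}\label{mom}
\Ec_1(f_{A,i},G)\approx\mu_A(f_{A,i}G),\qquad\mu_A(f_{A,i}^2)\approx\tfrac12,\qquad\mu_A(f_{A,i}^4)\lessapprox2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $f:=a^Tf_A$ with a unit vector $a\in\R^r$. Then $\Ec_1(f)\approx\frac12$ by Lemma~\ref{lem-twin}(a). By \eqref{nu}, \eqref{supp}, and \eqref{kron}, we have $\Eh_1(f,\chi_vf)\approx\frac12\delta_{vA}$. With \eqref{exp}, this says that
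\begin{equation}\label{norm}
\mu_A(f^2)+\Ic_{1,A}(f)\approx\tfrac12,\qquad\mu_{A'}(f^2)\approx0\approx\Ic_{1,v}(f)\quad\mbox{for } A',v\ne A .
\end{equation}

Now take $f:=(R_\alpha f_A)_i$ and $f':=f_{B,i}$. In the original network, $|\Xi|P_0$ maps $(R_\alpha\xi)_i1_A$ to a function that equals $-\xi_i$ over $B$. Let $G$ be moderate and vanish at the terminals. By \eqref{rule}, \eqref{nu}, \eqref{supp}, and \eqref{kron},
\[
\Eh_0(f,\chi_BG)\approx-\nu_{B,i}(G)\approx-\Ec_1(f',G).
\]
We expand the left side by \eqref{exp} and drop the terms that are negligible by \eqref{coup} and \eqref{norm}. This gives
\[
\E_\alpha[f(x)G(y)]-\Ic_{0,B}(f,G)\approx\Ec_1(f',G).
\]
For $G=f$, the first term is negligible by \eqref{norm}, and the right side is negligible by Lemma~\ref{lem-twin}(a). So $\Ic_{0,B}(f)\approx0$. For $G=f'$, we then get $\E_\alpha[f(x)f'(y)]\approx\frac12$. Together with \eqref{norm} for $f$ and for $f'$, this yields
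\[
\E_\alpha\bigl(f'(y)-f(x)\bigr)^2+\Ic_{1,A}(f)+\Ic_{1,B}(f')\approx0 .
\]
All three terms are nonnegative, so each is negligible. This proves the first claim.

Each site of levels 1 to 4 is an end of a rail between such sites, and there $R_\alpha=I$. Hence $\Ic_{1,A}(f_{A,i})\approx0$. The first two relations in \eqref{mom} now follow from \eqref{kron}, \eqref{exp}, and \eqref{norm}. Finally, let $f:=f_{A,i}$. By \eqref{nu}, \eqref{pair}, and the approximate positivity of the $\mu_\lambda$,
\[
\mu_A(f^4)\approx\nu_{A,i}(f^3)\lessapprox2\mu_A(|f|^3)\le\tfrac12\mu_A(f^4)+2\mu_A(f^2).
\]
This gives the last relation in \eqref{mom}.
\end{proof}

\begin{lemma}\label{lem-F}
Let $s\in[2,3]$ and $z=z(s)$. For a link $\alpha:A\to B$, put
\[
D_\alpha:=
\begin{cases}
F_s(y)-F_s(x)&\mbox{for a rung},\\
F_s(y)-zF_s(x)-f_A(x)&\mbox{for a rail from level $3$ to level $4$},\\
F_s(y)-zF_s(x)&\mbox{for any other rail}.
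\end{cases}
\]
Then $\E_\alpha|D_\alpha|^2\approx0$.
\end{lemma}

\begin{proof}
Put $F:=F_{s,i}$. By \eqref{gram}, Lemma~\ref{lem-twin}(a), \eqref{kron}, and \eqref{exp},
\[
(1+s)\sum_A\mu_A(F^2)+\sum_\alpha\E_\alpha(\Delta F)^2\lessapprox\Ec_0(F)+s\,\Ec_1(F)\approx\frac1z .
\]
Each site has one incoming and one outgoing rail, and $z+1/z=s+3$. So by \eqref{coup}, we can complete the square to obtain
\begin{equation}\label{sos}
\sum_{\mathrm{rails}}\E_\alpha\bigl(F(y)-zF(x)\bigr)^2+z\sum_{\mathrm{rungs}}\E_\alpha(\Delta F)^2\lessapprox1 .
\end{equation}
On each of the two rails from level 3 to level 4, Lemma~\ref{lem-f} and \eqref{gram} give
\[
\E_\alpha\bigl[(F(y)-zF(x))\,f_{A,i}(x)\bigr]\approx\Ec_1(f_{B,i}-zf_{A,i},F)\approx\tfrac12\approx\E_\alpha f_{A,i}(x)^2 .
\]
Therefore $\E_\alpha(F(y)-zF(x))^2\approx\frac12+\E_\alpha D_{\alpha,i}^2$ on these rails. The two terms $\frac12$ use up the right side of \eqref{sos}, and so all remaining terms are negligible.
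\end{proof}

\subsection{Counting the nodes.}

Let $2\le q\le\log(1/\eps)$. Choose new points $s_1,\ldots,s_q\in[2,3]$ such that the numbers $\zeta_k:=z(s_k)^6$ are equally spaced from $z(3)^6$ to $z(2)^6$. Let $x$ be a random node with law $\mu_A$, where $A=(3,0)$, and put
\[
Z:=f_A(x),\qquad V_k:=z(s_k)^{-5}F_{s_k}(x),\qquad V:=(V_1,\ldots,V_q).
\]
We compare laws of random vectors in the Wasserstein distance $W_1$. This is the least expected distance in a coupling. By Kantorovich--Rubinstein duality, it is also the largest difference of expectations of a 1-Lipschitz function.

Let $\Psi$ be 1-Lipschitz with $\Psi(0)=0$. Then $q^{-1}\Psi(f_B,F_{s_1},\ldots,F_{s_q})$ is moderate, and so is the analogous function without $f_B$. Also, $q$ times a negligible quantity is negligible. Hence \eqref{coup} and Lemmas~\ref{lem-f} and~\ref{lem-F} show that the laws at the two ends of a link are related by the linear maps in those lemmas, up to a negligible error in $W_1$.

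We follow closed walks from $A$. Going once around the rails gives
\begin{equation}\label{shift}
W_1\bigl((\zeta_kV_k+Z)_k,\ V\bigr)\approx0 .
\end{equation}
For $\ell=2,3$, stay within levels 1 to 3, cross the rung of level $\ell$, and return over the rung of level 1. The factors $z(s_k)$ cancel, and we get $W_1((R_\ell Z,V),(Z,V))\approx0$.

Every diagonal $p\times p$ matrix of $N$-th roots of unity is a product of at most $pN$ of the isometries $R_2$ and $R_3$. Let $\Theta$ be a uniformly random matrix of this kind, independent of $x$, and put $V_k^+:=\zeta_kV_k+\Theta Z$. By the triangle inequality and \eqref{shift}, $W_1(V^+,V)$ is at most $N$ times a negligible quantity.

A change of coordinates turns this recursion into a shift. Put
\[
X_j:=\sum_{k=1}^q\frac{\zeta_k^{\,q-j}\,V_k}{\prod_{l\ne k}(\zeta_k-\zeta_l)},\qquad j=0,\ldots,q,
\]
and define $X_j^+$ in the same way from $V^+$. The divided difference of $t^{q-j}$ at $q$ points is 1 for $j=1$ and 0 for $2\le j\le q$. Hence
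\begin{equation}\label{reg}
X_1^+=X_0+\Theta Z,\qquad X_j^+=X_{j-1}\quad\mbox{for } 2\le j\le q .
\end{equation}
The denominators have modulus at least $(c/q)^{q-1}(k-1)!\,(q-k)!\ge C^{-q}$. So there is a coupling of the laws of $(X_1,\ldots,X_q)$ and $(X_1^+,\ldots,X_q^+)$ with expected $\ell^1$-distance at most $C^qNm^C\eps^c$.

Partition $\R^r$ into cubes of side $1/N$, and let $[\,\cdot\,]$ denote the cube containing a point. Averaging over translates of the partition, we find one for which, in this coupling, $([X_j])_{j=1}^q$ and $([X_j^+])_{j=1}^q$ differ with probability at most $\varrho:=C^qN^2m^C\eps^c$. Both take values in a set whose cardinality has logarithm at most $L:=rq\log(C^qm^CN)$.

We now fix the parameters:
\[
q:=\lfloor c_1\log(1/\eps)\rfloor,\qquad N:=\lceil\eps^{-c_1}\rceil,\qquad M:=\lceil\log(1/\eps)\rceil .
\]
Choose $c_1>0$ small and then $C_0$ large, so that $\varrho L\le\frac14$, $q\ge2$, and $\log N\ge80$. Let $S_j$ be the Shannon entropy of $([X_1],\ldots,[X_j])$, with $S_0:=0$, and define $S_j^+$ likewise. By Fano's inequality~\cite{CovT06},
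\[
S_j^+\le S_j+\log2+\varrho L\le S_j+1 .
\]

By \eqref{mom} and the Cauchy--Schwarz inequality, each real coordinate of $Z$ satisfies
\[
\Pr\bigl(|Z_i|\ge\tfrac12\bigr)\ge\frac{(\E Z_i^2-\frac14)^2}{\E Z_i^4}\ge\frac1{40}.
\]
So, in expectation, at least $p/40$ complex entries of $Z$ have modulus at least $\frac12$. The $N$ rotations of such an entry have mutual distances at least $\sin(\pi/N)\ge2/N$. After any translation they lie in distinct squares of side $1/N$. Given $x$, the entries are rotated independently. Therefore the conditional entropy of $[X_1^+]$ given $x$ is at least $(p/40)\log N$.

The vectors $X_1,\ldots,X_{j-1}$ are functions of $x$. So \eqref{reg} and the chain rule give $S_j^+\ge S_{j-1}+(p/40)\log N$. It follows that $S_j\ge S_{j-1}+(p/80)\log N$ for $j=1,\ldots,q$. Since $x$ takes at most $n$ values,
\[
\log n\ge S_q\ge\frac{pq\log N}{80}\ge c\,m\log^2(1/\eps).
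\]
This is the required bound for $n_*(m,\eps)$ when $m=96p-1$. Monotonicity in $m$ extends it to all $m\ge95$, and Lemma~\ref{lem-red} completes the proof of Theorem~\ref{thm-low}.

\section{Concluding remarks.}\label{sec-conc}

For $m\ge95$ and $\eps\le m^{-C_0}$, we have determined, up to the constant in the exponent, how large a reduced-order model must be if it is to remain a grounded RC or RCL network. Passivity, reciprocity, and the second-order form can be kept with $O(m\log(1/\eps))$ states. Keeping the signs of the elements costs $\exp(\Theta(m\log^2(1/\eps)))$ nodes in the worst case.

The networks of Section~\ref{sec-hard} are easy for projection methods. The functions $1_v$ and the components of $\omega_j1_A$ span a subspace of dimension $O(m\log(1/\eps))$ that is invariant under $P_0$ and $P_1$. Projection onto it reproduces the transfer function exactly.

We have not optimized the constants, and Theorem~\ref{thm-low} gives no useful numerical bound at the accuracies common in practice. Several questions remain open. For $2\le m<95$, there is a gap between Theorems~\ref{thm-up} and~\ref{thm-two}. Our lower bounds do not cover models with floating ports or mutual inductances. Nor do they cover RCL models of RC networks, since the hard networks in the RCL case are LC networks.

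\section*{Appendix A.}

We prove Lemma~\ref{lem-an}. For $s$ in a compact subset of $\Dc$, there is a number $\vartheta$ of modulus 1 such that $\operatorname{Re}(\vartheta s^\tau)\ge c$ for all powers $s^\tau$ that occur in $Q(s)$. So the matrix
\[
T:=\vartheta\,Q_\circ(1)^{-1/2}Q_\circ(s)\,Q_\circ(1)^{-1/2}
\]
has norm at most $C$ and Hermitian part at least $cI$. The same then holds for $T^{-1}$, with other constants. It follows that $c\|H(1)\|\le\|H(s)\|\le C\|H(1)\|$, and likewise for $\tilde H$. Under the hypothesis of either part, $\|\tilde H(1)\|\le C\|H(1)\|$. Thus the functions
\[
f(s):=a^T\bigl(H(s)-\tilde H(s)\bigr)a'/\|H(1)\|,\qquad a,a'\in\C^m,\quad|a|=|a'|=1,
\]
are analytic in $\Dc$ and uniformly bounded on each compact subset.

By the two-constants theorem~\cite{Ran95}, if such a function is at most $\eps\le1$ in modulus on a fixed segment, then it is at most $C\eps^c$ on any fixed compact subset of $\Dc$. Cauchy's estimate gives the same bound for $f'$. This proves (a).

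For (b), the Lebesgue constant of $s_1,\ldots,s_q$ on $[1,\frac98]$ is at most $q2^{q-1}\le4^q$. So the polynomial that interpolates $f$ at these points is at most $2^{-q}$ in modulus there. By Hermite's formula on the circle $|s-1|=\frac12$, the interpolation error is at most $C3^{-q}$. Hence $|f|\le C2^{-q}$ on $[1,\frac98]$, and the argument for (a) transfers this bound to $\Omega$.

\section*{Appendix B.}

We prove Lemma~\ref{lem-red}. The RC case follows directly from Lemma~\ref{lem-an}(a). The RCL case uses two further observations.

First, replacing each resistor of an RC network by an inductor with the same $a_e$ is a bijection between RC networks and LC networks. It satisfies $H_{\rm LC}(s)=sH_{\rm RC}(s^2)$. So errors on $[1,4]$ for the former and on $[1,2]$ for the latter agree up to a factor 2.

Second, the function
\[
y_k(s):=\frac{(1+s)^k-(1-s)^k}{(1+s)^k+(1-s)^k}
\]
is odd, positive real, and of degree $k$. By Foster's theorem~\cite{Fos24}, it is the admittance of a two-terminal LC network with $k$ elements. On $[1,2]$ we have $|y_k-1|\le3^{1-k}$. Take an RCL network with $n$ nodes, merge parallel resistors, and replace each conductance $a_e$ by a network of admittance $a_ey_k$. The result is an LC network with at most $kn^2$ nodes. After elimination of the new nodes, its matrix lies between $(1-3^{1-k})Q(s)$ and $(1+3^{1-k})Q(s)$ for $1\le s\le2$. So for $k=\lceil\log(1/\eps)\rceil$ and small $\eps$, it is a $C\eps$-model on $[1,2]$.

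For the first inequality of the lemma, replace the given RCL network by this LC network and pass to its RC counterpart. Take an $\eps$-model with at most $n_*(m,\eps)$ nodes, pass back to an LC network, and apply Lemma~\ref{lem-an}(a).

For the second, pass from the given RC network to its LC counterpart, and take an RCL $\eps$-model on $\Omega$ with at most $n(m,\eps)$ nodes. By Lemma~\ref{lem-an}(a), it is a $C\eps^c$-model on $[1,2]$. Replace its resistors as above and pass back to an RC network. In both arguments, constant factors in the error are absorbed by decreasing $c$ and $\eps_0$.

\end{document}
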